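# On the Power of Overlapping Groups in Successive Projections for Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The successive projections method of Dennis and Steihaug sweeps through groups of structurally orthogonal columns and solves one diagonal least-squares problem per group. The groups may overlap, and we ask how much the best overlap can gain. Let $A$ have $n$ columns of unit length that split into $\chi$ such groups, and let $\kappa$ be the ratio of the extreme positive eigenvalues of $A^TA$. For every $A$, we prove that some sweep of overlapping groups, with relaxation factors in $(0,2)$, halves every residual error in $O(\chi^{3/2}n\log(2n)\,\kappa^{1/2})$ diagonal solves. The sweep depends on the entries of $A$, and we give no efficient way to find it. The exponent $1/2$ is optimal, whereas disjoint groups with fixed factors can need order $\kappa^{2/3}$ solves with only three columns. A power of $n$ is unavoidable, even if structurally orthogonal groups and factors in $[0,2]$ are chosen with knowledge of the solution. With three nonzeros per row and $\chi=3$, some problems of full rank need order $n^{1/4}\kappa^{1/2}$ solves, and some rank-deficient problems of exponential size need order $\kappa$.

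## 1. Introduction

This paper determines what overlap can do for the dependence on conditioning in the method of Dennis and Steihaug (1985). They use the column groupings of Curtis, Powell, and Reid (1974) and Coleman and Moré (1983), so that each projection is a diagonal least-squares problem. Their convergence theorem admits any list of groups, however many columns they share, and any relaxation factors in $(0,2)$. They tested one heuristic for overlap and found no saving on linear problems. We ask what the best list can achieve, counting each diagonal solve as one step.

For general matrices, the known bounds on cyclic, shuffled, and random projections are linear in $\kappa$; see Leventhal and Lewis (2010), Oswald and Zhou (2017), Sun and Ye (2021), and Yu and Diakonikolas (2026). One can reach $\kappa^{1/2}$ by combining projections with extra vectors, as in Björck and Elfving (1979) or Lee and Sidford (2013). Relaxation alone is known to reach it under special structure. This includes consistently ordered matrices [Young (1971)], Stieltjes matrices [Kahan (1958)], and two groups [Fält and Giselsson (2017), Peng and Yin (2024)]. We know of no earlier bound for relaxation alone on general matrices with an exponent of $\kappa$ below one.

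We show that, with overlap, the exponent is $1/2$ for every matrix, at the price of a polynomial factor in $n$. A step with factor 2 is a reflection, which turns the error without shortening it. We prove that a short product of reflections can always turn a substantial part of the error into the span of one group, where an ordinary projection removes it. To select the product, we maximize a random linear function minus a charge for each reflection. This device comes from the perturbed leader method of Kalai and Vempala (2005) and the Steiner point methods of Bubeck et al. (2020) and Sellke (2020).

The closest geometric result we know is Proposition 1.10 of Breuillard and Fujiwara (2018). It says that products of finitely many Euclidean isometries without a common fixed point can move a point at positive linear speed. That statement is qualitative, while we need an estimate that is uniform over all matrices.

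Our upper bound is an existence theorem in exact arithmetic. It improves on the bounds linear in $\kappa$ only when $\kappa$ is large relative to the dimension. Our lower bounds show that some such restriction is necessary.

Section 2 describes the algorithm and what happens without overlap. Section 3 proves the upper bound. Section 4 gives sparse problems on which no choice of structurally orthogonal groups, order, and factors in $[0,2]$ can remove the dependence on $n$.

## 2. The Algorithm and Its Rate Without Overlap

Consider $\min_x\|Ax-b\|$, where $A$ is a real $m$ by $n$ matrix of rank $d$ with nonzero columns $a_j$. Norms without subscripts are Euclidean or spectral. Let $H$ be the range of $A$, let $r=Ax-b$, and let $r^*$ be the optimal residual. We call $e=r-r^*\in H$ the *error*.

Given column groups $A_{i_1},\dots,A_{i_g}$ and factors $\omega_1,\dots,\omega_g$, the algorithm repeats the following *sweep*.

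> FOR $k=1$ STEP 1 UNTIL $g$ DO
>
> > Find $s$ minimizing $\|A_{i_k}s+r\|$;
> >
> > Add $\omega_kA_{i_k}s$ to $r$, and add $\omega_k s$ to the corresponding entries of $x$.

If $P_i$ is the orthogonal projector onto the range of $A_i$, then the $k$th step multiplies $e$ by $I-\omega_kP_{i_k}$.

A set $J$ of columns is *structurally orthogonal* if no two of them have a nonzero in the same row. Our lower bounds allow a separate factor for each column. Thus, a *schedule* is any finite sequence of steps

$$T=I-\sum_{j\in J}\omega_j\frac{a_ja_j^T}{\|a_j\|^2},\qquad J\text{ structurally orthogonal},\quad 0\le\omega_j\le2. \tag{2.1}$$

Each $T$ is symmetric and $\|T\|\le1$. For any matrices $V_s$ of norm at most one, telescoping gives

$$\|V_t\cdots V_1y-y\|\le\sum_{s=1}^t\|V_sy-y\|. \tag{2.2}$$

Column scaling does not change (2.1). We take $\|a_j\|=1$ in Sections 2 and 3, and $\kappa$ always refers to this scaling. If $A_1,\dots,A_\chi$ partition the columns into structurally orthogonal groups, then

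$$S=P_1+\cdots+P_\chi=AA^T,\qquad 1\le\|S\|\le\chi .$$

Let $\sigma^2$ be the least eigenvalue of $S$ on $H$. Then $\kappa=\|S\|/\sigma^2$, and so

$$1/\kappa\le\sigma^2\le\chi/\kappa. \tag{2.3}$$

Some group always has $\|P_ie\|^2\ge\|e\|^2/(\chi\kappa)$, so greedy unrelaxed projections halve the error in $O(\chi\kappa)$ steps.

The next three propositions are elementary and serve as benchmarks.

**Proposition 2.1:** *Let $u$ be a unit eigenvector of $S$ for $\sigma^2$. If a schedule of $t$ steps halves the error $e^0=u$, then $t\ge\frac14(\kappa/\chi)^{1/2}$. If all its factors are at most $2-\eta$, with $\eta>0$, then $t\ge\eta\kappa/(8\chi)$.*

**Proof:** Every step has $\|Tu-u\|\le2\|A^Tu\|=2\sigma$. By (2.2), $1/2\le2\sigma t$, and (2.3) gives the first bound.

Let $\Delta_s$ be the change of the error in step $s$. That step lowers $\|e\|^2$ by

$$\sum_{j\in J}\omega_j(2-\omega_j)(a_j^Te)^2\ge\frac\eta2\|\Delta_s\|^2,$$

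so $\sum_s\|\Delta_s\|^2\le2/\eta$. Also $|u^T\Delta_s|\le\sigma\|\Delta_s\|$. Hence $1/2\le\sum_s|u^T\Delta_s|\le\sigma(2t/\eta)^{1/2}$, which gives the second bound. ∎

Table 4 of Dennis and Steihaug uses $\omega=1$, so no overlap could have changed the exponent of $\kappa$ in that setting.

With disjoint structurally orthogonal groups, a sweep is point SOR on $G=A^TA=I+E+E^T$, where $E$ is strictly lower triangular in the induced ordering. The iteration matrix is

$$I-(\Omega^{-1}+E)^{-1}G, \tag{2.4}$$

where $\Omega$ is the diagonal matrix of factors. The outcome depends on the number of nonzeros in a row.

**Proposition 2.2:** *Let $A$ have full column rank and at most two nonzeros per row. For every ordering, the common factor $\omega=2/(1+\sqrt2\sigma)$ gives (2.4) spectral radius at most $\exp(-(2\kappa)^{-1/2})$.*

**Proof:** Let $z$ be a complex unit eigenvector with eigenvalue $\mu$. Put $a=z^*Gz\ge\sigma^2$ and $\zeta=z^*Ez$. A row with nonzeros in columns $j,k$ contributes at most $\frac12(|A_{ij}z_j|^2+|A_{ik}z_k|^2)$ to $|\zeta|$. Therefore $|\zeta|\le1/2$.

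Since $\mu=1-\omega a/(1+\omega\zeta)$ and $a=1+2\operatorname{Re}\zeta$, setting $\gamma=\sqrt2\sigma$ gives

$$1-|\mu|^2=\frac{\omega(2-\omega)a}{|1+\omega\zeta|^2}\ge\frac{\omega(2-\omega)a}{(1-\omega/2)^2+\omega a}=\frac{4\gamma a}{\gamma^2+2a(1+\gamma)}\ge\frac{2\gamma}{2+\gamma}.$$

Thus $|\mu|^2\le(2-\gamma)/(2+\gamma)\le\exp(-\gamma)$, and we apply (2.3). ∎

**Proposition 2.3:** *Let $A$ be a row of $n\ge3$ ones above $\delta I$, with $\delta>0$ and the columns then normalized. Any repeated sweep through disjoint structurally orthogonal groups, with fixed factors in $(0,2)$, needs at least $\frac14\kappa^{1-1/n}$ steps before its completed sweeps halve every error.*

**Proof:** Every group is a single column. The matrix $G$ has one eigenvalue $\lambda\le n$ and $n-1$ eigenvalues $\lambda/\kappa$. The eigenvalues $\mu_j$ of (2.4) therefore satisfy

$$\prod_j|1-\mu_j|=\det\Omega\,\det G\le(2n)^n\kappa^{-(n-1)}.$$

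So some eigenvalue has $|1-\mu|\le2n\kappa^{-(1-1/n)}$. If $k$ sweeps halve every error, then $1/2\le|1-\mu^k|\le k|1-\mu|$. These sweeps contain $nk$ steps. ∎

The determinant argument is in the spirit of Kahan (1958). The same Gram matrices are used by Sun and Ye (2021). They also appear in *Accelerated Gibbs* (2026), which shows that a deterministic scan does not always accelerate a sampler.

## 3. The Square-Root Rate with Overlapping Groups

We now allow a group to occur many times in a sweep. This is a case of the overlap covered by Theorem 2.1 of Dennis and Steihaug. The upper bound does not need structural orthogonality, so it also applies to their tridiagonal groups.

**Theorem 3.1:** *Let the groups $A_1,\dots,A_\chi$ together contain every column of $A$. Regard $S=P_1+\cdots+P_\chi$ as an operator on $H$, and let $\varphi=\operatorname{tr}S^{-1}$. For every $0<\varepsilon<1$ there is a sweep of*

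$$g\le5\,\chi^{3/2}(d\varphi)^{1/2}\left(1+\ln\frac d{\varepsilon^2}\right) \tag{3.1}$$

*steps, each using one of these groups and a factor in $(0,2)$, that multiplies $\|e\|$ by at most $\varepsilon$ for every $b$ and every starting point. If the sweep may depend on the initial error, then $\ln(d/\varepsilon^2)$ can be replaced by $\ln(1/\varepsilon^2)$.*

**Proof:** All operators in the proof act on $H$. Write

$$\langle X,Y\rangle=\operatorname{tr}X^TY,\qquad R_i=I-2P_i,\qquad \Lambda=(\chi d\varphi)^{1/2}.$$

Since $\|S\|\le\chi$, we have $\varphi\ge d/\chi$ and $\Lambda\ge1$.

The first lemma bounds the trace of an operator by the part that the groups can remove, plus terms that change sign under a reflection. The second finds a short product of reflections that makes the removable part large.

**Lemma 3.2.** *There are symmetric operators $U_1,\dots,U_\chi$ with*

$$R_iU_iR_i=-U_i,\qquad\sum_i\|U_i\|_F^2\le\varphi/2,$$

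*such that every symmetric positive semidefinite $Z$ satisfies*

$$\operatorname{tr}Z\le\operatorname{tr}(SZ)+\sum_i\langle U_i,Z\rangle. \tag{3.2}$$

*Proof of the lemma.* Put $X_i=P_iS^{-1}(I-P_i)$ and $U_i=\frac12(X_i+X_i^T)$. Then $R_iX_iR_i=-X_i$. Since $X_i^2=0$,

$$\|U_i\|_F^2=\tfrac12\|X_i\|_F^2\le\tfrac12\operatorname{tr}(P_iS^{-2}).$$

The right-hand sides sum to $\varphi/2$. Next,

$$\operatorname{tr}Z=\sum_i\operatorname{tr}(P_iS^{-1}Z)=\sum_i\operatorname{tr}\big[(P_iS^{-1}P_i)(P_iZP_i)\big]+\sum_i\langle U_i,Z\rangle .$$

Because $S-P_i$ is positive semidefinite, $\|P_iS^{-1}P_i\|=\|S^{-1/2}P_iS^{-1/2}\|\le1$. The $i$th term of the first sum on the right is therefore at most $\operatorname{tr}(P_iZ)$. This proves (3.2). □

**Lemma 3.3.** *Let $Y$ be symmetric positive semidefinite with trace one. There are an index $i$ and a product $W$ of $\ell\ge0$ reflections from $\{R_1,\dots,R_\chi\}$ such that*

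$$\operatorname{tr}(P_iWYW^T)\ge\frac{\ell+1}{4\chi\Lambda}. \tag{3.3}$$

*Proof of the lemma.* For a product $W$ of the reflections, let $\ell(W)$ be the least number of factors needed to write it. Then $|\ell(R_iW)-\ell(W)|\le1$. Set $\tau=(\chi\varphi/\pi)^{1/2}$, and for symmetric $\Gamma$ define

$$h(\Gamma)=\max_W\left\{\langle\Gamma,WYW^T\rangle-\frac{\ell(W)}\tau\right\}. \tag{3.4}$$

The first term in braces lies between the extreme eigenvalues of $\Gamma$. Hence only the finitely many $W$ with $\ell(W)\le2\tau\|\Gamma\|$ can compete with $W=I$, and the maximum is attained.

Let $W_\Gamma$ be the first maximizer in a fixed enumeration of the products. Put $\ell_\Gamma=\ell(W_\Gamma)$ and $Z_\Gamma=W_\Gamma YW_\Gamma^T$. The function $h$ is convex and Lipschitz, and $Z_\Gamma$ is a subgradient at $\Gamma$. Thus $\nabla h(\Gamma)=Z_\Gamma$ almost everywhere. Substituting $R_iW$ for $W$ in (3.4) shows that

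$$|h(R_i\Gamma R_i)-h(\Gamma)|\le1/\tau. \tag{3.5}$$

Now let $\Gamma$ be random, with density proportional to $\exp(-\|\Gamma\|_F^2/2)$ on the symmetric operators. For symmetric $U$, the variable $\langle U,\Gamma\rangle$ is normal with mean zero and variance $\|U\|_F^2$. Also, $R_i\Gamma R_i$ has the same distribution as $\Gamma$.

We first bound the length. The Sudakov–Fernique inequality [Vershynin (2018), Section 7.2] says that if two centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(X'_u-X'_v)^2$ for all $u,v$, then $\mathbb E\sup X_u\le\mathbb E\sup X'_u$. For unit vectors,

$$\|uu^T-vv^T\|_F^2=2-2(u^Tv)^2\le2\|u-v\|^2 .$$

Comparing $u^T\Gamma u$ with $\sqrt2\,\xi^Tu$, where $\xi$ is standard normal in $H$, gives $\mathbb E\lambda_{\max}(\Gamma)\le\sqrt{2d}$. Since

$$\langle\Gamma,Y\rangle\le h(\Gamma)\le\lambda_{\max}(\Gamma)-\ell_\Gamma/\tau,$$

taking expectations yields $\mathbb E\ell_\Gamma\le\tau\sqrt{2d}\le\Lambda$. Therefore

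$$\mathbb E(\ell_\Gamma+1)\le2\Lambda. \tag{3.6}$$

We next bound the last sum in (3.2). Integrate by parts, and then replace $\Gamma$ by $R_i\Gamma R_i$, which reverses the sign of $\langle U_i,\Gamma\rangle$. With (3.5), this gives

$$\begin{aligned}
\mathbb E\langle U_i,Z_\Gamma\rangle&=\mathbb E\big[\langle U_i,\Gamma\rangle\,h(\Gamma)\big]\\
&=\tfrac12\,\mathbb E\big[\langle U_i,\Gamma\rangle\big(h(\Gamma)-h(R_i\Gamma R_i)\big)\big]\\
&\le\frac{\mathbb E|\langle U_i,\Gamma\rangle|}{2\tau}=\frac{\|U_i\|_F}{\tau\sqrt{2\pi}} .
\end{aligned}$$

By the Cauchy–Schwarz inequality, the sum over $i$ is at most $(\chi\varphi/2)^{1/2}/(\tau\sqrt{2\pi})=1/2$. Since $\operatorname{tr}Z_\Gamma=1$, inequality (3.2) implies

$$\mathbb E\operatorname{tr}(SZ_\Gamma)\ge1/2. \tag{3.7}$$

By (3.6) and (3.7), the variable $\operatorname{tr}(SZ_\Gamma)-(\ell_\Gamma+1)/(4\Lambda)$ has nonnegative mean. It is therefore nonnegative for some $\Gamma$. For that $\Gamma$, choose $i$ with $\operatorname{tr}(P_iZ_\Gamma)\ge\operatorname{tr}(SZ_\Gamma)/\chi$. This proves (3.3). □

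We can now assemble the sweep. Let $\beta=\ln(d/\varepsilon^2)$ and $M_0=I$.

> FOR $k=0$ STEP 1 UNTIL $M_k=0$ or $\theta_0+\cdots+\theta_{k-1}>\beta$ DO
>
> > Apply Lemma 3.3 to $Y=M_kM_k^T/\|M_k\|_F^2$, obtaining $W$, $\ell_k$, and $i$;
> >
> > Set $\theta_k=\operatorname{tr}(P_iWYW^T)$ and $M_{k+1}=(I-P_i)WM_k$.

Stage $k$ consists of $\ell_k$ steps with factor 2 and one step with factor 1. Since $W$ is orthogonal,

$$\|M_{k+1}\|_F^2=(1-\theta_k)\|M_k\|_F^2,\qquad\frac{\ell_k+1}{4\chi\Lambda}\le\theta_k\le1 .$$

The loop therefore ends, with $\sum\theta_k\le\beta+1$. The number of steps is

$$\sum_k(\ell_k+1)\le4\chi\Lambda(\beta+1).$$

The final product $M$ satisfies $\|M\|^2\le\|M\|_F^2<d\exp(-\beta)=\varepsilon^2$.

Append one unrelaxed step for each of the $\chi$ groups, so that every column occurs. This cannot increase the norm, and the total length satisfies (3.1). Since $\|M\|<\varepsilon$ strictly, continuity lets us replace every factor 2 by a slightly smaller number.

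For a given initial error $e^0\ne0$, use the same construction with the one-column matrix $M_0=e^0/\|e^0\|$ and with $\beta=\ln(1/\varepsilon^2)$. ∎

For a partition into structurally orthogonal groups, $\varphi=\|A^+\|_F^2\le d\kappa$ by (2.3). Combining Theorem 3.1 with Proposition 2.1 determines the exponent of $\kappa$ for every matrix.

**Corollary 3.4:** *Suppose the columns of $A$ split into $\chi$ structurally orthogonal groups. Let $N(A)$ be the least length of a schedule that halves every error. Then*

$$\tfrac14\chi^{-1/2}\kappa^{1/2}\le N(A)\le5\chi^{3/2}\,d\,(1+\ln4d)\,\kappa^{1/2}.$$

*The upper bound is achieved by a sweep with factors in $(0,2)$.*

For the three-column matrices of Proposition 2.3, overlapping groups thus need $O(\kappa^{1/2})$ steps, while disjoint groups need order at least $\kappa^{2/3}$. The gain from overlap is unbounded.

## 4. The Dependence on the Dimension

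We now show that a power of $n$ must appear in Corollary 3.4. The results of this section hold for every schedule of steps (2.1). They therefore cover every rule for choosing the groups and factors, including rules that know the solution.

### 4.1. The Test Problems

Our matrices come from trees. This choice was suggested by the construction, going back to Haagerup (1979), of isometries of Hilbert space whose displacement grows like the square root of a tree distance.

Take a rooted tree in which each vertex has at most two children and all leaves have depth $D\ge1$. Let $\mathbf 1_v$ be the coordinate vector of vertex $v$, and let $\mathbf 1$ be the vector of ones. The matrix $B$ has one row per vertex and three kinds of columns $c_j$:

- the *root column* $c_0=\mathbf 1_{\rm root}$, of level 0;
- an *edge column* $\mathbf 1_v-\mathbf 1_u$ for each vertex $v$ with parent $u$, whose level is the depth of $v$;
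- a *leaf column* $-\mathbf 1_v$ for each leaf $v$, of level $D+1$.

Each row has at most three nonzeros. Coloring the columns from the root downward splits them into three structurally orthogonal groups. These properties persist for the matrices

$$A=\begin{pmatrix}B\\ \delta I\end{pmatrix}\qquad\text{and}\qquad A=\begin{pmatrix}B\\ \delta\;\;0\;\cdots\;0\end{pmatrix}, \tag{4.1}$$

where in the second matrix $\delta$ lies in the root column. In particular, $\|S\|\le3$ after normalization.

We write vectors in $\mathbb R^m$ as $(p,q)$, following the two blocks. Let $f$ be the coordinate vector of the row in which the root column has its entry $\delta$.

**Lemma 4.1.** *If a schedule of at most $D$ steps is applied to $f$, then deleting all leaf columns from its groups does not change the iterates.*

**Proof:** We show by induction that only columns of level less than $t$ can make a nonzero correction in step $t$. Before that step, the iterate is $f$ plus a combination of columns of level less than $t-1$. A column of level at least $t$ shares no row with these columns or with $f$, so it is orthogonal to the iterate. ∎

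### 4.2. Problems of Full Rank

**Theorem 4.2:** *Let $L=2^k$ with $k\ge1$, let $n=L^2+2L-1$, and let $K\ge(240L)^2$. There is a consistent problem with $n$ linearly independent columns, at most three nonzeros in each row and column, $\chi=3$, and $\kappa\le K$, on which every schedule that halves the error from $x^0=0$ has more than*

$$\frac{(LK)^{1/2}}{240}\ge\frac{n^{1/4}K^{1/2}}{300}$$

*steps. For $K=(240L)^2$ we have $n\le K$, and the number of steps exceeds $K^{3/4}/4000$.*

**Proof:** Take the complete binary tree of depth $k$, and hang a path of $L-1$ edges from each of its $L$ deepest vertices. Then $D=k+L-1\ge L$, and $B$ has $n$ columns.

Use the first matrix in (4.1), with $\delta=3K^{-1/2}\le1/(80L)$. We have $A^TA-\delta^2I=B^TB$ and $\|a_j\|^2\le3$. After normalization, $\sigma^2\ge\delta^2/3$, and so $\kappa\le9/\delta^2=K$.

Let $x^*$ be the unit flow that enters at the root and divides equally at every branching. Then $Bx^*=0$, its root entry is 1, and

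$$\|x^*\|^2=1+\sum_{j=1}^k2^{-j}+L^2\cdot L^{-2}<3 .$$

Put $b=Ax^*=(0,\delta x^*)$. The initial error is $-b$, and

$$f^Tb>\|b\|/\sqrt3. \tag{4.2}$$

We claim that every product $V$ of at most $L$ steps satisfies

$$\|Vf-f\|\le3\delta\sqrt L. \tag{4.3}$$

By Lemma 4.1, we may delete the leaf columns. The vector $y=f-\delta(\mathbf 1,0)$ is orthogonal to all remaining columns, so every step fixes it. Write the iterate starting from $f$ as $y+(w,z)$. Initially $(w,z)=(\delta\mathbf 1,0)$. With $\alpha_j=\omega_j/\|a_j\|^2$, column $j$ makes the simultaneous replacements

$$w\leftarrow w-\alpha_j(c_j^Tw)c_j-\alpha_j\delta z_jc_j,\qquad z_j\leftarrow(1-\alpha_j\delta^2)z_j-\alpha_j\delta\,c_j^Tw .$$

For an edge column, $0\le\alpha_j\le1$, and the map $w\mapsto w-\alpha_j(c_j^Tw)c_j$ replaces two entries by convex combinations of them. For the root column, $0\le\alpha_j\le2$, and this map multiplies one entry by $1-\alpha_j$. In both cases the map does not increase $\|w\|_\infty$, and

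$$|\alpha_jc_j^Tw|\le2\|w\|_\infty,\qquad|1-\alpha_j\delta^2|\le1 .$$

The columns in one step act on disjoint sets of entries. Let $\mu_t$ and $\nu_t$ be the values of $\|w\|_\infty$ and $\|z\|_\infty$ after $t$ steps. Then

$$\mu_{t+1}\le\mu_t+2\delta\nu_t,\qquad\nu_{t+1}\le\nu_t+2\delta\mu_t .$$

For $t\le L$, it follows that $\mu_t+\nu_t\le\delta(1+2\delta)^t\le2\delta$, and hence that $\nu_t\le4\delta^2t$. Since $\|Vf\|\le1$ and $f^TVf=1+z_0$,

$$\|Vf-f\|^2\le2-2f^TVf\le8\delta^2L .$$

This proves (4.3).

Now let $M$ be a product of $t$ steps with $\|Mb\|\le\|b\|/2$. Then $(M^Tf)^Tb\le\|b\|/2$, so (4.2) gives

$$\|M^Tf-f\|>\frac1{\sqrt3}-\frac12>\frac1{13}.$$

The matrix $M^T$ is the product of the same steps in reverse order. Divide it into $\lceil t/L\rceil$ products of at most $L$ steps. By (2.2) and (4.3), $3\delta\sqrt L\,\lceil t/L\rceil>1/13$. Since $L\le1/(80\delta)$,

$$t>\frac{\sqrt L}{39\delta}-L\ge\frac{\sqrt L}{80\delta}=\frac{(LK)^{1/2}}{240}.$$

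The remaining assertions follow from $n\le2L^2$ and $240^{3/2}<4000$. ∎

### 4.3. Rank-Deficient Problems

If we allow rank deficiency and a much larger dimension, the $O(\chi\kappa)$ bound for greedy unrelaxed projections cannot be improved in order.

**Theorem 4.3:** *For every $K\ge36$ there is a consistent, rank-deficient problem with $n<2^{K/90+3}$, at most three nonzeros per row and two per column, $\chi=3$, and $\kappa\le K$, on which no schedule of at most $K/90$ steps halves the error from $x^0=0$.*

**Proof:** Take the complete binary tree of depth $D=\lceil K/90\rceil$, so that $n=3\cdot2^D-1$. Use the second matrix in (4.1), with $\delta^2=18/K\le1/2$. Zero rows may be appended if $m\ge n$ is wanted, and we ignore them.

To bound $\kappa$, apply

$$(p_u-p_v)^2\ge\tfrac13p_u^2-\tfrac12p_v^2$$

to each parent $u$ and child $v$. After summing and adding the terms from the leaf columns, $p_v^2$ has coefficient $2/3$ at the root, $1/2$ at a leaf, and $1/6$ elsewhere. Hence

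$$\begin{aligned}
\|A^T(p,q)\|^2&\ge\tfrac16\|p\|^2+\tfrac12p_{\rm root}^2+(p_{\rm root}+\delta q)^2\\
&\ge\tfrac16\|p\|^2+\tfrac13\delta^2q^2\ \ge\ \tfrac13\delta^2\|(p,q)\|^2 .
\end{aligned}$$

Thus $A$ has full row rank. Since $\|a_j\|^2\le2$, normalization gives $\sigma^2\ge\delta^2/6$ and $\kappa\le18/\delta^2=K$.

Let $b=-f$. The problem is consistent, and the initial error is $f=(0,1)$. By Lemma 4.1, we may again delete the leaf columns. For the current error $(p,q)$, put

$$w=p+\delta q\mathbf 1 .$$

Initially $\|w\|_\infty=\delta$. The columns in a step are orthogonal, so we may apply them one at a time.

An edge column leaves $q$ unchanged and replaces two entries of $w$ by convex combinations of them. The root column has inner product $w_{\rm root}$ with the error. With $\alpha=\omega_0/(1+\delta^2)\le2$, it makes the simultaneous replacements

$$q\leftarrow q-\alpha\delta w_{\rm root},\qquad w_{\rm root}\leftarrow(1-\omega_0)w_{\rm root},\qquad w_v\leftarrow w_v-\alpha\delta^2w_{\rm root}\quad(v\ne{\rm root}).$$

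One step therefore multiplies $\|w\|_\infty$ by at most $1+2\delta^2$, and changes $q$ by at most $2\delta\|w\|_\infty$. After $t\le K/90=1/(5\delta^2)$ steps,

$$|1-q|\le\sum_{s=0}^{t-1}2\delta^2(1+2\delta^2)^s=(1+2\delta^2)^t-1\le\exp(2/5)-1<\tfrac12 .$$

The error has norm at least $q>1/2$. ∎

### 4.4. Remaining Questions

For $\chi=3$ and $\kappa$ large relative to $n$, the worst-case coefficient of $\kappa^{1/2}$ lies between constant multiples of $n^{1/4}$ and $n\log n$. We have not determined the exponent of $n$. We also do not know whether Theorem 4.3 has an analog of full column rank, or what the lower bounds become for tridiagonal groups. The question of most practical interest is whether a sweep comparable to that of Theorem 3.1 can be found cheaply, or chosen from the sparsity structure and a bound on $\kappa$ alone.
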